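\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dks}{\mathrm{d}_{\mathrm{KS}}}
\newcommand{\ps}{p^\star}
\newcommand{\pbar}{\overline p}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{\textbf{Sharp Stability and Berry--Esseen Rates\\ for Regularized EXP3}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adding a log-barrier penalty of weight $\Lambda/\sqrt T$ to an EXP3-type bandit algorithm restores the asymptotic normality of the arm means. \citet{halder} proved this with a stability error of order $(\log T/\Lambda)^{1/3}$ and a Kolmogorov error of order $(\log T/\Lambda)^{1/9}$ at best. We determine the true rates for the same algorithm. Fix the number of arms and a Tsallis mirror map of positive index, and let the exploration floor be at most $T^{-3/8}$. First, we show that both errors are $O(1/\Lambda)$, uniformly over the gaps. For arms near the floor, the stability statement requires an explicit correction to the target allocation; without it, the error for the entropic map can be of order $\Lambda^{-1/2}$. Second, we prove a square-root bound with universal constants that covers any number of arms and any larger floor. Third, we show that the rate $1/\Lambda$ cannot be improved, either for this algorithm or for any equally stable algorithm with comparable regret.
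\end{abstract}

\section{Introduction}

A bandit algorithm chooses its sample sizes by looking at the data, so its sample means need not be approximately normal \citep{zjm}. Normality does hold in the limit if each sample size is close in ratio to a deterministic number. This is the stability condition of \citet{laiwei}. Stability costs regret, and an experimenter who pays this cost needs to know how much accuracy it buys.

\citet{halder} studied this question for Regularized-EXP3, which runs stochastic mirror descent on a loss penalized by a log barrier. With penalty weight $\gamma_T\log T/\sqrt T$, their main theorem bounds the stability error by a quantity $\Psi_T$ of order at least $\gamma_T^{-1/3}$. It bounds the Kolmogorov distance to the normal law by $\Psi_T^{1/3}$ plus a term that decays polynomially in $T$. For the tuning $\gamma_T=\log\log T$ that they suggest, the Kolmogorov bound has order $(\log\log T)^{-1/9}$. We show that the worst-case error under this tuning has order exactly $(\log T\,\log\log T)^{-1}$.

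\subsection{Related work}

Stability is known for UCB \citep{kz} and for optimistic versions of Thompson sampling \citep{yanzhong}. For UCB with Gaussian noise, \citet{hkz} obtain a non-asymptotic Kolmogorov bound that is the cube root of their stability bound. \citet{halder} lose the same cube root through the martingale inequality of \citet{mourrat}. For index algorithms on a fixed instance, \citet{wcl} find the leading term in the mean of the $Z$-statistic, which is inversely proportional to an effective exploration rate. They also give a Berry--Esseen-type result for tied optimal arms; for UCB1 with Gaussian rewards, it shows a one-sided testing error of order $(\log T)^{-1/2}$. Our rate has the same inverse form. It concerns mirror descent, which is outside their class, and it holds at finite horizons for every arm, uniformly over gaps and over bounded loss distributions with variance bounded below.

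\citet{chenlu} show that worst-case regret times the worst-case standard deviation of the sample sizes is at least of order $T^{3/2}$ for algorithms that learn. \citet{wyz} give a finite-horizon version and an index algorithm that matches it up to a factor $\log K$. Our lower bound starts from the observation of Chen and Lu that small regret makes expected sample sizes sensitive to the means, and carries it over to the Kolmogorov distance.

The upper bounds use several classical tools: Lindeberg's method with decreasing Gaussian smoothing \citep{bolthausen}, the Poisson equation \citep{gordin}, and exponential drift bounds \citep{hajek}. See \citet{wu} for Berry--Esseen bounds for martingales driven by a Markov chain with a spectral gap; we do not need such a gap. Near the floor we compare generators, as in Stein's method for diffusion approximations \citep{bdf}. The link between projected stochastic approximation and reflected diffusions is well known; see \citet{law}.

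\subsection{Contributions}

Write the penalty weight as $\Lambda/\sqrt T$. The algorithm is left unchanged throughout.
\begin{itemize}
\item \textbf{Sharp stability and Berry--Esseen bounds.} Theorem~\ref{thm:main} raises the exponents $1/3$ and $1/9$ of \citet{halder} to $1$, and also covers the studentized mean. Theorem~\ref{thm:univ} gives the exponent $1/2$ with universal constants, for every number of arms and every floor that they allow.
\item \textbf{The effect of the floor.} We compute the bias that the exploration floor induces in the allocation. Corollary~\ref{cor:regret} uses it to give a regret formula with relative error $O(1/\Lambda)$.
\item \textbf{A matching lower bound.} Theorem~\ref{thm:lower} shows that both rates in Theorem~\ref{thm:main} are optimal for a fixed number of arms and a fixed mirror map of positive index.
\end{itemize}

\subsection{Notations}

We write $\|X\|_k=(\E|X|^k)^{1/k}$, and $|\cdot|$ is the Euclidean norm on vectors. The variable $Z$ is standard normal, with distribution function $\Phi$, and $\dks(X,Z)=\sup_x|\Prob(X\le x)-\Phi(x)|$. The letters $C$ and $c$ denote positive constants that may change between occurrences. They are absolute, except that they may depend on the order of a moment. Any other dependence is displayed.

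\section{Background and problem formulation}

\subsection{The bandit problem and inferential objectives}

There are $K\ge2$ arms and $T$ rounds. Let $\F_t$ be the history after round $t$, and let $\E_t=\E[\,\cdot\mid\F_t]$. In round $t$ the learner draws an arm $A_t$ from an $\F_{t-1}$-measurable distribution $p_t$ and observes a loss $\ell_t$.

\begin{assumption}\label{ass}
Given $\F_{t-1}$ and $A_t=a$, the loss $\ell_t$ has a fixed distribution on $[0,1]$, with mean $\mu_a$ and standard deviation $\sigma_a\ge\sigma_0>0$.
\end{assumption}

We label the arms so that $\mu_1=\min_a\mu_a$, and put $\Delta_a=\mu_a-\mu_1$. Let $n_a$ be the number of pulls of arm $a$, and let $\widehat\mu_a$ and $\widehat\sigma_a^2$ be the mean and variance of the empirical distribution of its losses. The regret is $\mathcal R_T=\sum_a\Delta_a\E n_a$. We study
\[
\pbar_a=\frac1T\sum_{t=1}^Tp_{t,a},\qquad
Z_a=\frac{\sqrt{n_a}\,(\widehat\mu_a-\mu_a)}{\sigma_a},\qquad
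\widehat Z_a=\frac{\sqrt{n_a}\,(\widehat\mu_a-\mu_a)}{\widehat\sigma_a}.
\]
A statistic is set to zero when it is undefined.

\subsection{Sufficient conditions for a Berry--Esseen bound}

To avoid taking a root of the stability error, we use information about the sampling probabilities in the last rounds, and not only about their overall average. Fix an arm $a$ and numbers $q\in(0,2]$ and $\delta\in(0,1/4]$. Define
\begin{equation}\label{eq:fX}
f_t=\frac{p_{t,a}}q-1,\qquad
X_t=\frac{\one\{A_t=a\}(\ell_t-\mu_a)}{\sigma_a\sqrt{Tq}},\qquad
\omega_t^2=\delta^2+\frac{T-t}T .
\end{equation}
Two of the three criteria below also require that, for some integer $t_0\le T/2$,
\begin{equation}\label{eq:burn}
\Big\|\frac1T\sum_{t\le t_0}|f_t|\Big\|_2\le\delta
\qquad\text{and}\qquad \|f_t\|_4\le\sqrt\delta\quad(t>t_0).
\end{equation}

\begin{lemma}\label{lem:BE}
Consider any bandit algorithm under Assumption~\ref{ass}. Suppose that $\sigma_a\sqrt{Tq}\ge\delta^{-2}$ and that one of the following holds.
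\begin{enumerate}[label=(\alph*)]
\item For every integer $m\in[\delta^2T,T]$, we have $\frac1m\sum_{t>T-m}\E\big[f_t^2/(1+|f_t|)\big]\le\delta^2$.
\item Condition \eqref{eq:burn} holds. There are $\F_{t-1}$-measurable variables $H_t$, with increments $J_t=H_{t+1}-H_t$, and numbers $\beta_t\in[-\delta,\delta]$ such that, for $t_0<t\le T$,
\begin{align*}
\|H_t\|_4&\le\min\{\delta,\sqrt\delta\,\omega_t^2\},&
\|f_t+T\E_{t-1}J_t\|_2&\le\delta,\\
\|T\E_{t-1}J_t^2\|_2&\le\delta^2,&
\|T\E_{t-1}[X_tJ_t]-\beta_t\|_2&\le\delta^2 .
\end{align*}
Moreover, $\|H_{T+1}\|_2\le\delta^3$ and $\frac1T\sum_{t>t_0}|\beta_t|\omega_t^{-3}\le\sqrt\delta$.
\item Condition \eqref{eq:burn} holds. The rounds after $t_0$ split into blocks $(s,s+m]$ of common length $m\le\delta^2T$, and on each block
\[
\Big\|\frac1m\sum_{s<t\le s+m}\E_sf_t\Big\|_2\le\delta,\qquad \sqrt{m/T}\,\max_{s<t\le s+m}\|f_t\|_2\le\delta^2 .
\]
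\end{enumerate}
Then $\dks(Z_a,Z)+\dks(\widehat Z_a,Z)\le C\delta$. In cases (b) and (c), also $\|\pbar_a/q-1\|_2\le C\delta$.
\end{lemma}

In case (a), the typical size of $f_t$ is $\delta$. Cases (b) and (c) allow the much larger size $\sqrt\delta$, provided that the fluctuations cancel over time. The proof is in Appendix~\ref{app:BE}.

\section{The regularized stochastic mirror descent algorithm}

Fix $\alpha\in[0,1]$. The Tsallis mirror map of index $\alpha$ has coordinate derivative $\theta$ and Bregman divergence $D$ given by
\[
\theta(u)=\int_1^uz^{\alpha-2}\,dz,\qquad
D(p',p)=\sum_i\int_{p_i}^{p'_i}(p'_i-z)z^{\alpha-2}\,dz .
\]
The index $\alpha=1$ gives the entropic map of EXP3 \citep{auer}. Since $z^{\alpha-2}\ge1/z$ on $(0,1]$, the divergence $D$ dominates the Kullback--Leibler divergence.

Let $\mathcal S_\eps$ be the set of probability vectors whose entries are all at least $\eps$. Regularized-EXP3 \citep[Algorithm 1]{halder} starts from the uniform distribution and iterates
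\begin{equation}\label{eq:alg}
\widehat\ell_{t,i}=\frac{\ell_t\one\{A_t=i\}}{p_{t,i}},\qquad
p_{t+1}=\argmin_{p\in\mathcal S_\eps}\Big\{\eta\sum_i\Big(\widehat\ell_{t,i}-\frac\lambda{p_{t,i}}\Big)p_i+D(p,p_t)\Big\}.
\end{equation}
We have merged the mirror step with the projection, and dropped a constant $\lambda/\eps$ from every coordinate of the gradient. Neither change affects the iterates.

The target allocation $\ps$ minimizes $\langle\mu,p\rangle-\lambda\sum_i\log p_i$ over $\mathcal S_\eps$. If $K\eps<1$, then $\ps_1=\max_i\ps_i\ge1/K>\eps$, and the optimality conditions read
\begin{equation}\label{eq:slack}
s_i:=\Delta_i+\frac\lambda{\ps_1}-\frac\lambda{\ps_i}\in[0,1],\qquad s_i=0\ \text{ unless }\ \ps_i=\eps .
\end{equation}
Put $g_{t,i}=\widehat\ell_{t,i}-\lambda/p_{t,i}-(\mu_1-\lambda/\ps_1)$. The optimality conditions for \eqref{eq:alg} give a scalar $\nu_t$ such that
\begin{equation}\label{eq:kkt}
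\theta(p_{t+1,i})=\max\big\{\theta(\eps),\ \theta(p_{t,i})+\eta(\nu_t-g_{t,i})\big\},
\qquad
\E_{t-1}g_{t,i}=s_i+\frac\lambda{\ps_i}-\frac\lambda{p_{t,i}} .
\end{equation}

\section{Theoretical guarantees}

We use the parameters
\begin{equation}\label{eq:par}
\eta=\frac1{\sqrt T},\qquad\lambda=\frac\Lambda{\sqrt T},\qquad\eps=\frac h{\sqrt T},
\qquad\text{where}\quad 8\le\Lambda\le4h,\quad K\eps<1 .
\end{equation}
\citet{halder} take $\Lambda=\gamma_T\log T$ with $\gamma_T\to\infty$ and $\Lambda/h\to0$, which is a special case for large $T$. The mirror map enters our rates through
\[
L=1+\int_\eps^1u^{\alpha-1}\,du\ \le\ 1+\min\{1/\alpha,\ \log(1/\eps)\}.
\]
In particular, $L$ is bounded for fixed $\alpha>0$, and $L\le2$ for the entropic map.

Call arm $a$ \emph{heavy} if $\ps_a\ge2\eps$, and \emph{light} otherwise. For a heavy arm put $b_a=0$. For a light arm put
\begin{equation}\label{eq:ba}
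b_a=\E\big[G_a\mid G_a\ge\theta(\eps/\ps_a)\big],\qquad
G_a\sim\mathcal N\Big(-\frac{\ps_as_a}\lambda,\ r_a^2\Big),\qquad
r_a^2=\frac{(\mu_a^2+\sigma_a^2)(\ps_a)^{1-\alpha}}{2\Lambda}.
\end{equation}
The mean of $G_a$ and the truncation point are both nonpositive, and by \eqref{eq:slack} one of them is zero. Hence $0\le b_a\le r_a\le(\eps^{1-\alpha}/\Lambda)^{1/2}$.

\subsection{A sharp quantitative central limit theorem}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} and \eqref{eq:par} hold, and that $h\le T^{1/8}$. There are an absolute constant $c_0$ and a constant $C_0$, depending only on $\sigma_0$, such that for every $\alpha\in[0,1]$ and every arm $a$:
\begin{enumerate}[label=(\roman*)]
\item $\displaystyle\Big\|\frac{\pbar_a}{\ps_a}-1-b_a\Big\|_2\le C_0K^{c_0}\,\frac L\Lambda$;
\item $\displaystyle\dks(Z_a,Z)+\dks(\widehat Z_a,Z)\le C_0K^{c_0}\,\frac L\Lambda$.
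\end{enumerate}
\end{theorem}

The correction $b_a$ cannot be omitted. Take $K=2$, $\alpha=1$ and $h\ge4\Lambda$, with Bernoulli losses, $\mu_2=1/2$ and $\Delta_2=\lambda/\eps-\lambda/(1-\eps)$. Then $\ps_2=\eps$ and $s_2=0$, so part (i) gives
\[
\E\Big|\frac{\pbar_2}{\ps_2}-1\Big|=\frac1{\sqrt{2\pi\Lambda}}+O\Big(\frac1\Lambda\Big).
\]
Thus, for the entropic map with such a floor, the exact worst-case exponent of stability around $\ps$ itself is $1/2$. By part (ii), this deterministic bias does not slow the normal approximation.

The next result has universal constants and needs no further condition on $h$.

\begin{theorem}\label{thm:univ}
Under Assumption~\ref{ass} and \eqref{eq:par}, for every $\alpha\in[0,1]$ and every arm $a$,
\[
\E\Big|\frac{\pbar_a}{\ps_a}-1\Big|\le C\Big(\sqrt{\frac{KL}\Lambda}+\frac{KL}\Lambda\Big),
\qquad
\dks(Z_a,Z)+\dks(\widehat Z_a,Z)\le C\sqrt{\frac{KL+\sigma_a^{-1}}\Lambda}.
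\]
\end{theorem}

For comparison, the rate of \citet{halder} satisfies $\Psi_T^3\ge K\log K/\gamma_T$ when $\alpha\ge1/3$, and $\Psi_T^3\ge K\log T/\gamma_T$ when $\alpha<1/3$. In both cases $KL/\Lambda\le C\Psi_T^3/\log T$. Theorem~\ref{thm:univ} therefore replaces their bounds $\Psi_T$ and $\Psi_T^{1/3}$ by $\Psi_T^{3/2}/\sqrt{\log T}$ whenever $\Psi_T\le1$. For fixed $K$, Theorem~\ref{thm:main} gives $\Psi_T^3/\log T$. These comparisons hold the variance fixed, as their proof does. Some dependence on $\sigma_a$ is needed even for independent samples, as a Bernoulli arm with mean $1/T$ shows.

\subsection{A precise regret analysis}

\begin{corollary}\label{cor:regret}
Let $\mathcal R_T^\dagger=T\sum_a\Delta_a\ps_a(1+b_a)$. Under the conditions of Theorem~\ref{thm:main},
\[
|\mathcal R_T-\mathcal R^\dagger_T|\le C_0K^{c_0}\,\frac L\Lambda\,\mathcal R_T^\dagger .
\]
If $h=\Lambda/4$ and $K\lambda\le1$, then every $b_a$ is zero and $\mathcal R^\dagger_T\le(K-1)\Lambda\sqrt T$.
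\end{corollary}

\begin{proof}
The first claim follows from $\E n_a=T\E\pbar_a$ and Theorem~\ref{thm:main}(i). For the second, \eqref{eq:slack} gives $\lambda/\ps_a\le1+K\lambda\le2$. Hence $\ps_a\ge2\eps$, so $s_a=0$ and $\Delta_a\ps_a\le\lambda$.
\end{proof}

For fixed $K$ and $\alpha>0$, regret $O(\Lambda\sqrt T)$ thus buys Kolmogorov error $O(1/\Lambda)$. Here $\Lambda$ may diverge arbitrarily slowly, so this algorithm needs no logarithmic inflation of its regret to yield valid Wald intervals.

\subsection{A matching lower bound}

Fix an arm $a$, which in this subsection may or may not be optimal. Let $\mathcal I_\mu$ be the Bernoulli instance in which arm $a$ has mean $\mu$ and all other arms have mean $1/2$.

\begin{theorem}\label{thm:lower}
For every $C_1\ge1$ there is $c_1\in(0,1/4]$ with the following property. Let $w\le c_1$ and $w\sqrt T\ge1/c_1$. Suppose that a bandit algorithm has regret at most $wT/4$ on both $\mathcal I_{1/2-w}$ and $\mathcal I_{1/2+w}$, and that $\mathrm{Var}(n_a)^{1/2}\le C_1\sqrt T/w$ on $\mathcal I_\mu$ whenever $|\mu-1/2|\le w$. Then, for some such $\mu$,
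\[
\inf_{q\in\mathbb R}\E|\pbar_a-q|\ge\frac{c_1}{w\sqrt T}
\qquad\text{and}\qquad
\dks(Z_a,Z)\ge\frac{c_1}{w\sqrt T}.
\]
\end{theorem}

To apply this to Regularized-EXP3, fix $K$ and $\alpha>0$. Let $\Lambda$ be large, let $h\le T^{1/8}$, and take $w=16K\lambda$. By \eqref{eq:slack}, $\Delta_i\ps_i\le\lambda+\eps\Delta_i$. Theorem~\ref{thm:main}(i) then bounds the regret on these instances by $2KT(\lambda+\eps w)\le wT/4$. It also bounds the standard deviation of $n_a$ by $C(K,\alpha)T/\Lambda$, because $\|n_a-T\pbar_a\|_2\le\sqrt T$. Since $w\sqrt T=16K\Lambda$, \emph{the worst-case errors in both parts of Theorem~\ref{thm:main} have order exactly $1/\Lambda$.}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

We first localize the iterates. We then verify case (b) of Lemma~\ref{lem:BE} for heavy arms and case (c) for light arms. Put
\[
\rho=\frac1\Lambda,\qquad \pi_i=(\ps_i)^{1-\alpha},\qquad\rho_i=\rho\pi_i,\qquad\kappa_i=\eta\lambda(\ps_i)^{-\alpha},
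\]
\[
y_{t,i}=\frac{p_{t,i}}{\ps_i}-1,\qquad Q_t=\sum_i\frac{y_{t,i}^2}{1+y_{t,i}},\qquad \overline Q=\frac1T\sum_{t=1}^TQ_t,\qquad D_t=D(\ps,p_t).
\]
We use repeatedly that $\eta=\rho\lambda$, $\rho\eta\lambda=1/T$, $\eta/\eps\le4\rho$ and $|y_{t,i}|\le\sqrt{Q_t}+Q_t$. The following lemma is proved in Appendix~\ref{app:pot}.

\begin{lemma}\label{lem:pot}
Under Assumption~\ref{ass} and \eqref{eq:par}, the process $\exp\{\frac\Lambda{16}(D_t-10Kt/T)\}$ is a supermartingale, and
\begin{gather}
\log\E e^{\Lambda D_t/16}\le\tfrac\Lambda{16}\big(KLe^{-\eta\lambda(t-1)/2}+20K\rho\big),\label{eq:Dexp}\\
\sum_{s<t\le s+m}\E Q_t\le CK\rho\big(m+\rho T+TLe^{-\eta\lambda s/2}\big),
\qquad\|\overline Q\|_2\le CKL\rho .\label{eq:Qwin}
\end{gather}
\end{lemma}

\subsection*{Step 1: Localization}

In this section and in Appendix~\ref{app:loc}, the symbol $\lesssim$ hides a factor of the form $C(\sigma_0)K^C$. We may assume that $\Lambda/L$ exceeds any prescribed factor of this form. Otherwise (ii) is trivial, and (i) follows from \eqref{eq:Qwin} and
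\begin{equation}\label{eq:triv}
|\pbar_a/\ps_a-1-b_a|\le2+2\overline Q .
\end{equation}
The hypothesis $h\le T^{1/8}$ gives
\begin{equation}\label{eq:small}
\eps\le64\rho^3,\qquad \eps^2/\lambda\le\min\{\rho,\sqrt{\rho\eps}\},\qquad T\eps\ge(\Lambda/4)^5 .
\end{equation}
Define
\[
t_1=\lceil T\sqrt{L\rho}\rceil,\qquad
\tau=\inf\{t\in[t_1,T+1]:D_t>\sqrt\rho\},\qquad
d_t=\theta(p_{t,1})-\theta(\ps_1).
\]
The event $\{t<\tau\}$ belongs to $\F_{t-1}$. We write $Y_t=\cO(r)$ if $\|Y_t\one\{t<\tau\}\|_k\lesssim r$ for each fixed $k$, uniformly in $t\ge3t_1$. By H\"older's inequality, $\cO(r)\cO(r')=\cO(rr')$. Only finitely many moments are used, so all constants keep the stated form. The next lemma is proved in Appendix~\ref{app:loc}.

\begin{lemma}\label{lem:loc}
We have $\Prob(\tau<\infty)\lesssim\rho^{20}$. For $t_1\le t<\tau$ with $t\le T$,
\begin{equation}\label{eq:nu}
|d_t|\vee|d_{t+1}|\le\tfrac1{20},\quad d_{t+1}-d_t=\eta(\nu_t-g_{t,1}),\quad|\nu_t|+|g_{t,1}|\lesssim1,\quad|\E_{t-1}\nu_t|\lesssim\eps(1+Q_t).
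\end{equation}
Moreover, $Q_t=\cO(1)$, $d_t=\cO(\sqrt\rho)$, and $y_{t,i}=\cO(\sqrt{\rho_i})$ for every arm $i$.
\end{lemma}

In particular $(1+y_{t,i})^{-1}=\cO(1)$, and Taylor's formula gives
\begin{equation}\label{eq:lin}
\theta(1+y_{t,i})=y_{t,i}+\cO(\rho),\qquad
\ps_i\,\E_{t-1}g_{t,i}=\ps_is_i+\lambda\big(y_{t,i}+\cO(\rho)\big).
\end{equation}

We apply Lemma~\ref{lem:BE} to the \emph{stopped algorithm}, which follows \eqref{eq:alg} before round $\tau$ and samples from $\ps$ from then on. We take $q=\ps_a(1+b_a)$, an integer $t_0\in[3t_1,4t_1]$, and $\delta=C'L\rho$, where $C'$ is a sufficiently large factor of the form $C(\sigma_0)K^C$. By \eqref{eq:small}, $\sigma_a\sqrt{Tq}\ge\delta^{-2}$.

The conclusions of that lemma imply the theorem. Indeed, the two algorithms agree on $\{\tau=\infty\}$, so their Kolmogorov distances differ by at most $\Prob(\tau<\infty)$. By \eqref{eq:triv}, the event $\{\tau<\infty\}$ contributes at most $2\Prob(\tau<\infty)^{1/2}+2\|\overline Q\|_2\lesssim L\rho$ to (i).

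Let us check \eqref{eq:burn}. We have $|f_t|\le|y_{t,a}|\one\{t<\tau\}+b_a$ and $b_a\le\sqrt{\rho_a}$. Hence
\begin{equation}\label{eq:f4}
\|f_t\|_4\lesssim\sqrt{\rho_a}\le\sqrt\rho\qquad(t>t_0).
\end{equation}
Cut the first $t_0$ rounds into blocks of length $\lceil\rho T\rceil$. By \eqref{eq:Qwin}, the average of $\E Q_t$ over the $l$-th block is $\lesssim\rho+Le^{-l/2}$. Jensen's inequality on each block gives
\[
\Big\|\frac1T\sum_{t\le t_0}|f_t|\Big\|_2
\le\|\overline Q\|_2+\frac1T\sum_{t\le t_0}\big(\sqrt{\E Q_t}+\sqrt\rho\big)
\lesssim L\rho+\sqrt\rho\,\frac{t_0}T\lesssim L\rho .
\]

\subsection*{Step 2: Heavy arms}

Let $a$ be heavy. In this step, vectors and matrices are indexed by the heavy arms, which include arm $1$. Put
\[
P=\operatorname{diag}(\ps_i),\qquad
G=P^{-\alpha}-\frac{\pi\pi^\top}{\langle\pi,\ps\rangle},\qquad B=\eta\lambda G .
\]
Then $G\ps=0$, and $0\preceq G\preceq P^{-\alpha}$ by the Cauchy--Schwarz inequality. Hence $0\preceq B\preceq I$.

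We choose coordinates in which both the multiplier $\nu_t$ and the floor disappear. Fix a smooth function $\chi$ that equals the identity on $[-1/8,1/8]$ and is constant on each of $(-\infty,-1/4]$ and $[1/4,\infty)$. Define
\[
w_{t,i}=\theta(1+y_{t,i})-\pi_id_t,\qquad\zeta_{t,i}=(\ps_i)^\alpha\chi(w_{t,i}).
\]
By \eqref{eq:lin}, $\chi(w_t)=y_t-d_t\pi+\cO(\rho)$. The matrix $GP^\alpha=I-\pi(\ps)^\top/\langle\pi,\ps\rangle$ has norm $\lesssim1$ and annihilates $\pi$. Since $p_t$ and $\ps$ have the same total mass, $\langle\ps,y_t\rangle=-\sum_{i\text{ light}}\ps_iy_{t,i}=\cO(\rho)$. Therefore
\begin{equation}\label{eq:Gz}
G\zeta_t=y_t+\cO(\rho).
\end{equation}

Let $t_0<t<\tau$. We have $\theta(1+y_{t,i})=\pi_i(\theta(p_{t,i})-\theta(\ps_i))$. So \eqref{eq:kkt} and \eqref{eq:nu} give $w_{t+1,i}=w_{t,i}-\eta\pi_i(g_{t,i}-g_{t,1})$, unless $p_{t+1,i}=\eps$. In that case both sides are at most $\theta(1/2)+1/20<-1/4$. Thus in all cases
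\[
\chi(w_{t+1,i})=\chi\big(w_{t,i}-\eta\pi_i(g_{t,i}-g_{t,1})\big).
\]
The step inside $\chi$ is $\lesssim\rho$. On the event $\mathcal E_t=\{\max_i|w_{t,i}|\le1/16\}$ we therefore have exactly
\begin{equation}\label{eq:dz}
\zeta_{t+1}-\zeta_t=-\eta Pg_t+\eta g_{t,1}\ps .
\end{equation}
Whether or not $\mathcal E_t$ holds, the bound $\E_{t-1}g_{t,i}^2\le C/p_{t,i}$ gives $\E_{t-1}|\zeta_{t+1}-\zeta_t|^2=\cO(\eta^2)$. Together with \eqref{eq:lin}, $s_i=0$ and a second-order expansion of $\chi$, it also gives $\E_{t-1}[\zeta_{t+1}-\zeta_t]=\cO(\eta\lambda)$. Finally, $\one_{\mathcal E_t^c}\le256|w_t|^2=\cO(\rho)$.

We now solve the linearized Poisson equation up to the horizon. Put
\[
j_t=\big(I-(I-B)^{T-t}\big)e_a,\qquad H_t=\rho\langle j_{t-1},\zeta_t\rangle\quad(t\le\tau),\qquad H_t=H_\tau\quad(t>\tau).
\]
Here $|j_t|\le1$ and $\langle j_t,\ps\rangle=0$. We always have $|H_t|\lesssim\rho$, and $H_{T+1}=0$ on $\{\tau=\infty\}$. Since $\rho B=G/T$, for $t<\tau$ we have
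\[
H_t=\frac1T\sum_{l=0}^{T-t}\langle(I-B)^le_a,G\zeta_t\rangle=\cO(\sqrt\rho\,\omega_t^2),\qquad
J_t=\rho\langle j_t,\zeta_{t+1}-\zeta_t\rangle-\frac1T\langle e_a-j_t,G\zeta_t\rangle .
\]
Hence $T\E_{t-1}J_t^2=\cO(\rho^2)$. By \eqref{eq:lin}, \eqref{eq:Gz} and \eqref{eq:dz},
\[
T\E_{t-1}J_t=-\langle j_t,y_t\rangle-\langle e_a-j_t,y_t\rangle+\cO(\rho)=-f_t+\cO(\rho).
\]

Next, $\E_{t-1}[X_tg_{t,i}]=\one\{i=a\}\sigma_a/\sqrt{T\ps_a}$. This does not depend on $p_t$, because the importance weight cancels the sampling probability. On $\mathcal E_t$, the quantity $T\E_{t-1}[X_tJ_t]$ therefore equals the deterministic number
\[
\beta_t=-\rho\,\sigma_a\sqrt{\ps_a}\;j_{t,a}.
\]
Off $\mathcal E_t$ it is $\cO(\rho)$ by the Cauchy--Schwarz inequality. So $T\E_{t-1}[X_tJ_t]=\beta_t+\cO(\rho^2)$. With $v_*=\rho\ps_a$, we have $0\le j_{t,a}\le\min\{1,(T-t)B_{aa}\}\le\min\{1,\omega_t^2/v_*\}$. Thus $|\beta_t|\le\rho$, and
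\[
\frac1T\sum_t|\beta_t|\omega_t^{-3}\le C\sqrt{\rho v_*}\int_0^\infty\min\{1,v/v_*\}\,v^{-3/2}\,dv\le C\sqrt\rho .
\]
On $\{t\ge\tau\}$ we have $f_t=J_t=0$ and $|H_t|+|\beta_t|\lesssim\rho$. This event has probability $\lesssim\rho^{20}$ and $\omega_t\ge\rho$, so it affects none of the required bounds. This verifies case (b).

\subsection*{Step 3: Light arms}

Let $a$ be light. Write $\kappa=\kappa_a$, $r=r_a$, $\varsigma=\ps_as_a/\lambda$ and $\underline v=\theta(\eps/\ps_a)\in[-1,0]$. Note that $\sigma_0^2\rho_a/2\le r^2\le\rho_a$. By \eqref{eq:kkt}, the process $v_t=\theta(1+y_{t,a})$ satisfies
\[
v_{t+1}=\max\{\underline v,\ v_t+\xi_t\},\qquad\xi_t=\eta\pi_a(\nu_t-g_{t,a}).
\]
For $t_0<t<\tau$ we have $|\nu_t-g_{t,a}+\widehat\ell_{t,a}|\lesssim1$. By \eqref{eq:small}, \eqref{eq:nu} and \eqref{eq:lin},
\begin{equation}\label{eq:xi}
|\xi_t|\le5\rho_a,\qquad
\E_{t-1}\xi_t=-\kappa\big(v_t+\varsigma+\cO(\rho)\big),\qquad
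\E_{t-1}\xi_t^2=2\kappa r^2\big(1+\cO(\sqrt\rho)\big).
\end{equation}

Let $M(u)=\int_0^\infty e^{-uz-z^2/2}\,dz$ be Mills' ratio. It is decreasing and satisfies $M'=uM-1$. Its reciprocal, the normal hazard rate, is $1$-Lipschitz. Also $|M^{(k)}(u)|\le C(1+u_-)^kM(u)$ for $k=1,2$, where $u_-=\max\{-u,0\}$, since $|M^{(k)}(u)|/M(u)$ is the $k$-th moment of $\mathcal N(-u,1)$ conditioned to be positive. For $z\in\{\underline v,\ \underline v-5\rho_a\}$, define $F_z$ by
\[
F_z(0)=0,\qquad F_z'(v)=1-\frac{M((v+\varsigma)/r)}{M((z+\varsigma)/r)} .
\]
Direct differentiation gives
\[
r^2F_z''(v)-(v+\varsigma)F_z'(v)=b(z)-v,\qquad\text{where}\quad b(z)=\frac r{M((z+\varsigma)/r)}-\varsigma .
\]
By \eqref{eq:ba}, $b(\underline v)=b_a$, and so $|b(z)-b_a|\le5\rho_a$.

For $v\ge\underline v-5\rho_a$, the bound on $M'/M$ shows that the ratio in $F_z'$ is at most $\exp(C\rho_a/r^2)\le C(\sigma_0)$. Since $\varsigma\ge0$, it follows that $|F_z^{(k+1)}(v)|\lesssim r^{-k}(1+|v|/r)^k$ on this range, for $k=0,1,2$. We have $v_t=\cO(r)$. Taylor's formula and \eqref{eq:xi} now give
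\begin{equation}\label{eq:stein}
\E_{t-1}F_z(v_t+\xi_t)-F_z(v_t)=\kappa\big(b_a-y_{t,a}+\cO(\rho)\big).
\end{equation}

The floor can move $v_t+\xi_t$ only upward, and only within $[\underline v-5\rho_a,\underline v]$. The derivative $F_z'(v)$ has the sign of $v-z$. Hence $F_z(v_{t+1})\le F_z(v_t+\xi_t)$ for $z=\underline v$, and the reverse inequality holds for $z=\underline v-5\rho_a$. Sum \eqref{eq:stein} over the rounds $t<\tau$ of a block $(s,s+m]$, and apply $\E_s$. The two choices of $z$ give an upper and a lower bound, both telescoping. Since $|F_z(v)|\lesssim|v|$, we obtain
\[
\Big\|\frac1m\sum_{s<t\le s+m}\E_sf_t\Big\|_2
\lesssim\rho+\frac1{\kappa m}\max_{t>t_0}\|v_{t\wedge\tau}\|_2
\lesssim\rho+\frac{\sqrt{\rho_a}+\rho^3\log(1/\eps)}{\kappa m}.
\]
On $\{\tau<\infty\}$ we used that $|v_\tau|\le\log(1/\eps)$, and that $|f_t|\le1$ for $t\ge\tau$.

Take $m=\lceil T\min\{\rho^2,\rho^4/\rho_a\}\rceil$, and choose $t_0$ so that $m$ divides $T-t_0$. Then $m\le\delta^2T$, and $\sqrt{m/T}\,\|f_t\|_2\lesssim\rho^2$ by \eqref{eq:f4}. By \eqref{eq:small},
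\[
\frac{\sqrt{\rho_a}}{\kappa m}\lesssim\rho^{-1/2}\eps^{(1+\alpha)/2}+\rho^{-3/2}\eps^{(3-\alpha)/2}\lesssim\rho,
\qquad
\frac{\rho^3\log(1/\eps)}{\kappa m}\lesssim\rho\,\eps^\alpha\log(1/\eps)\le L\rho .
\]
This verifies case (c) and completes the proof. \qed

\section{Proof of Theorem~\ref{thm:univ}}

The first bound follows from $|\pbar_a/\ps_a-1|\le\overline Q^{1/2}+\overline Q$ and \eqref{eq:Qwin}.

For the second, take $q=\ps_a$ in \eqref{eq:fX}, so that $f_t^2/(1+|f_t|)\le Q_t$. For $m\ge\rho T$, inequality \eqref{eq:Qwin} gives
\[
\frac1m\sum_{t>T-m}\E Q_t\le CK\rho\Big(2+L\,\frac Tm\,e^{-\Lambda(T-m)/(2T)}\Big)\le CKL\rho .
\]
The last step uses $T/m\le2$ when $m\ge T/2$, and $\Lambda e^{-\Lambda/4}\le2$ otherwise. By \eqref{eq:par}, $\Lambda\le2\sqrt T$, so $Tq\ge h\sqrt T\ge\Lambda^2/8$. Hence case (a) of Lemma~\ref{lem:BE} applies with $\delta^2=C(KL+\sigma_a^{-1})\rho$. If this $\delta$ exceeds $1/4$, the claim is trivial. \qed

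\section{Proof of Theorem~\ref{thm:lower}}

Put $\delta=1/(w\sqrt T)$, and let $m(\mu)$ be the value of $\E n_a/T$ on $\mathcal I_\mu$. This is a polynomial in $\mu$. The regret bounds give $m(1/2-w)\ge3/4$ and $m(1/2+w)\le1/4$. Apply the mean value theorem between $1/2-w$ and the first point at which $m=1/4$. This gives a $\mu$ with $m(\mu)\ge1/4$ and $|m'(\mu)|\ge1/(4w)$. We work on this instance, and write
\[
N=\E n_a,\qquad R=\frac{n_a}N-1\in[-1,3],\qquad S=\sum_t\frac{\one\{A_t=a\}(\ell_t-\mu)}{\sigma_a\sqrt N}=Z_a\sqrt{1+R}.
\]
By hypothesis $\|R\|_2\le4C_1\delta$, and Azuma's inequality gives $\|S\|_6\le C$. The score for $\mu$ is $S\sqrt N/\sigma_a$, and $\sigma_a\ge\sqrt3/4$. Therefore
\begin{equation}\label{eq:cov}
|\E[RS]|=\sigma_aT|m'(\mu)|\,N^{-3/2}\ge\delta/10 .
\end{equation}

\paragraph{Stability.}
H\"older's inequality gives $|\E[RS]|\le\|R\|_1^{1/2}\|R\|_2^{1/2}\|S\|_4$, so $\|R\|_1\ge c\delta/C_1$. For every $q$,
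\[
\E|\pbar_a-q|\ge\E|n_a/T-q|-T^{-1/2}\ge\tfrac18\|R\|_1-w\delta .
\]
This proves the first claim when $c_1$ is small.

\paragraph{Kolmogorov distance.}
For a constant $\Gamma\ge6$ and $v\in[0,4]$, define
\[
U(v,s)=\Big(\frac\Gamma{\Gamma+1-v}\Big)^{3/2}s\,\exp\Big(-\frac{s^2}{2(\Gamma+1-v)}\Big),\qquad F(s)=U(1,s)=se^{-s^2/(2\Gamma)} .
\]
Then $\partial_vU+\frac12\partial_s^2U=0$ and $U(0,0)=0$. Each pull of arm $a$ increases the normalized count by $1/N$. It adds to $S$ a centered variable of variance $1/N$ and size at most $C/\sqrt T$. A Taylor expansion at each pull thus gives $|\E U(1+R,S)|\le C(\Gamma)w\delta$.

Put $F_1(s)=\frac12(sF'(s)-F''(s))$. This is the derivative of $u\mapsto U(1+u,s\sqrt{1+u})$ at $u=0$. We have
\[
|U(1+R,S)-F(Z_a)-RF_1(Z_a)|\le C(\Gamma)R^2,\qquad|F_1(Z_a)-F_1(S)|\le C(\Gamma)|R| .
\]
For $R\ge-1/2$ these follow from Taylor's formula and the Gaussian decay of $U$. For $R<-1/2$ they follow from boundedness. An explicit computation gives $|F_1(s)-s/2|\le C(|s|+|s|^3)/\Gamma$. With \eqref{eq:cov}, we conclude that
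\[
|\E F(Z_a)|\ge\frac\delta{20}-\frac{CC_1\delta}\Gamma-C(\Gamma)\big(C_1^2\delta^2+w\delta\big).
\]
Choose $\Gamma$ to be a large multiple of $C_1$, and then choose $c_1$ small. The right side is then at least $\delta/40$. Since $\E F(Z)=0$, integration by parts gives $|\E F(Z_a)|\le\dks(Z_a,Z)\int|F'|$. This proves the second claim. \qed

\section{Discussion}

The iterates of Regularized-EXP3 fluctuate on the relative scale $\Lambda^{-1/2}$. Because these fluctuations cancel over time, they perturb the sample sizes and the law of the Wald statistic only at order $1/\Lambda$. The one effect of larger order is the deterministic bias $b_a$ at the floor, and lowering the floor to $\lambda/4$ removes it.

Several questions remain. We have not optimized the power of $K$ or the condition $h\le T^{1/8}$ in Theorem~\ref{thm:main}. At $\alpha=0$ the upper bound carries a factor $\log(1/\eps)$, and we do not claim that it is sharp. Theorem~\ref{thm:lower} assumes stable sample sizes, so it does not rule out a more accurate normal approximation from a less stable design. Finally, we have not treated corrupted losses, or rates for general linear functionals of the means.

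\appendix

\section{Proofs of Key Lemmas}

\subsection{Proof of Lemma~\ref{lem:BE}}\label{app:BE}

All constants in this proof are absolute. Put $N=Tq$ and $I_t=\one\{A_t=a\}$, and define
\[
S_t=\sum_{s\le t}X_s,\qquad R_t=\frac1N\sum_{s\le t}(I_s-q)\ge-1 .
\]
Then $Z_a=S_T/\sqrt{1+R_T}$ when $n_a>0$. The hypotheses give $|X_t|\le\delta^2$ and $\max\{1/N,1/T\}\le\delta^4$. In particular $\omega_{t-1}^2\le2\omega_t^2$. In case (a), set $t_0=0$ and $\widetilde Q_t=f_t^2/(1+|f_t|)$, so that $|f_t|\le\widetilde Q_t^{1/2}+\widetilde Q_t$.

We use the following summation rule. Suppose that the numbers $a_t\ge0$ have average at most $\overline a$ over the last $m$ rounds, for every $m\in[\delta^2T,T]$. Grouping the rounds by the dyadic size of $\omega_s$ gives, for fixed $j\ge0$,
\begin{equation}\label{eq:sum}
\frac1T\sum_{s\le t}a_s\omega_s^{-j}\le C\overline a\times
\begin{cases}1,&j<2,\\ \log(1/\delta),&j=2,\\ \omega_t^{2-j},&j>2.\end{cases}
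\end{equation}
In all three cases of the lemma, this applies to $a_t=\E|f_t|$ with $\overline a=C\sqrt\delta$.

\paragraph{Step 1: The sample size.}
The difference $R_t-\frac1T\sum_{s\le t}f_s$ is a martingale with variance at most $C/N\le C\delta^4$. In case (b),
\[
\frac1T\sum_{t>t_0}f_t=\frac1T\sum_{t>t_0}(f_t+T\E_{t-1}J_t)+H_{t_0+1}-H_{T+1}+\sum_{t>t_0}(J_t-\E_{t-1}J_t),
\]
and each term has $L^2$ norm at most $\delta$. In case (c), subtract from each block sum its conditional mean at the start of the block. The conditional means contribute at most $\delta$ in $L^2$. The centered block sums are orthogonal, and contribute at most $\sqrt{m/T}\max_{t>t_0}\|f_t\|_2\le\delta^2$. With \eqref{eq:burn}, this proves $\|\pbar_a/q-1\|_2\le C\delta$ in both cases. Chebyshev's inequality in these cases, and Markov's inequality for $\frac1T\sum_t\widetilde Q_t$ in case (a), give
\begin{equation}\label{eq:Rtail}
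\Prob(|R_T|>\sqrt\delta)\le C\delta .
\end{equation}

\paragraph{Step 2: Smoothing.}
Fix $x$ and $x'$ with $|x|\le\sqrt{2\log(1/\delta)}$ and $|x'-x|\le1$, and put $\overline x=1+|x|$. We linearize the random normalization by setting $W_t=S_t-xR_t/2$. The increments $Y_t=W_t-W_{t-1}$ satisfy
\[
|Y_t|\le C\delta^2,\qquad\E_{t-1}Y_t=-\frac{xf_t}{2T},\qquad
\Big|\E_{t-1}Y_t^2-\frac{1+f_t}T\Big|\le\frac{C\delta^2(1+|f_t|)}T .
\]
Define
\[
u_t(w)=\Phi\Big(\frac{x'-w}{\omega_t}\Big),\qquad\cL u=\tfrac12(u''-xu'),\qquad V_t=\cL u_t .
\]
As a function of $\omega_t^2$ and $w$, $u_t$ solves the heat equation. Also $|u_t^{(k)}|\le C\omega_t^{-k}$. Taylor's formula therefore gives, for $0\le k\le3$,
\begin{equation}\label{eq:step}
\Big|\E_{t-1}u_t^{(k)}(W_t)-u_{t-1}^{(k)}(W_{t-1})-\frac{f_t}T\cL u_t^{(k)}(W_{t-1})\Big|\le\frac{C\delta^2(1+|f_t|)}{T\omega_t^{k+3}} .
\end{equation}
Summing \eqref{eq:step} and using \eqref{eq:sum}, we get, for $1\le k\le3$,
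\begin{equation}\label{eq:crude}
|\E u_t^{(k)}(W_t)|\le C\big(e^{-x^2/8}+\sqrt\delta\,\omega_t^{-k}+\overline x\sqrt\delta\,\omega_t^{1/2-k}\big).
\end{equation}

Let $s\in\{t-1,t\}$ and $\psi=\exp\{-(x'-W_s)^2/(4\omega_t^2)\}$. Then $|u_t^{(k)}(W_s)|\le C\omega_t^{-k}\psi$ for $1\le k\le4$, and $\psi^2\le-C\omega_tu_s'(W_s)$. By \eqref{eq:crude} with $k=1$, and since $\omega_t\ge\delta$,
\[
\overline x^4\,\E\psi^2\le C(\omega_t+\overline x^5\sqrt\delta)\le C\omega_t^{1/3}.
\]
Consequently
\begin{equation}\label{eq:V}
\|V_t(W_s)\|_2+\omega_t^2\|\cL V_t(W_s)\|_2\le C\omega_t^{-11/6},\qquad s\in\{t-1,t\}.
\end{equation}
The exponent $11/6$ is below $2$, so summing this bound produces no logarithm.

Our goal in Steps 3 and 4 is
\begin{equation}\label{eq:goal}
|\E u_T(W_T)-\Phi(x')|\le C\delta .
\end{equation}

\paragraph{Step 3: The initial rounds.}
We have $|u_0(0)-\Phi(x')|\le C\delta^2$. In cases (b) and (c), $\omega_{t_0}^2\ge1/2$. For $r\ge-1$ and real $s$, we have $|x|\le2(|x'+xr/2-s|+|s|+1)$, and so $|\partial_ru_{t_0}(s-xr/2)|\le C(1+|s|)$. Hence
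\[
\E|u_{t_0}(W_{t_0})-u_{t_0}(S_{t_0})|\le C\|R_{t_0}\|_2(1+\|S_{t_0}\|_2)\le C\delta .
\]
Inequality \eqref{eq:step} also holds with $S_t$ in place of $W_t$ and $\frac12u''$ in place of $\cL u$. With \eqref{eq:burn}, it gives $|\E u_{t_0}(S_{t_0})-u_0(0)|\le C\delta$.

Thus $|\E u_{t_0}(W_{t_0})-\Phi(x')|\le C\delta$ in all three cases. By \eqref{eq:step} with $k=0$ and \eqref{eq:sum}, the goal \eqref{eq:goal} reduces to $|\Sigma|\le C\delta$, where
\[
\Sigma=\frac1T\sum_{t>t_0}\E\big[f_tV_t(W_{t-1})\big].
\]

\paragraph{Step 4: The bound on $\Sigma$.}
Put $\epsilon_t=\delta^2(\omega_t^{-3}+|x|\omega_t^{-2})$. By \eqref{eq:sum}, $\frac1T\sum_t\epsilon_t\le C\delta$.

\emph{Case (a).} By \eqref{eq:V} and \eqref{eq:sum},
\[
|\Sigma|\le\frac CT\sum_t\Big((\E\widetilde Q_t)^{1/2}\omega_t^{-11/6}+\overline x\,\E\widetilde Q_t\,\omega_t^{-2}\Big)\le C\delta+C\overline x\delta^2\log(1/\delta)\le C\delta .
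\]

\emph{Case (b).} Let $\Gamma_t=H_{t+1}V_t(W_t)$. Then $\E|\Gamma_{t_0}|+\E|\Gamma_T|\le C\delta$ by \eqref{eq:V}. Write
\[
\Gamma_t-\Gamma_{t-1}=H_t\big(V_t(W_t)-V_{t-1}(W_{t-1})\big)+J_tV_t(W_t).
\]
Apply \eqref{eq:step} to the first term, and expand the second around $W_{t-1}$. With all functions evaluated at $W_{t-1}$, this gives
\begin{equation}\label{eq:corr}
f_tV_t+T\,\E_{t-1}[\Gamma_t-\Gamma_{t-1}]
=(f_t+T\E_{t-1}J_t)V_t+H_tf_t\,\cL V_t+\beta_tV'_{t-1}+e_t .
\end{equation}
The remainder $e_t$ has four parts, each with $L^1$ norm at most $C\epsilon_t$:
\begin{itemize}
\item The error from \eqref{eq:step} contributes at most $C\|H_t\|_2\,\omega_t^{-2}\epsilon_t$.
\item The quadratic Taylor remainder contributes at most $T\,\E[|J_t|Y_t^2]\sup|V_t''|\le C\delta^3\sup|V_t''|$.
\item The third part is $(T\E_{t-1}[J_tY_t]-\beta_t)V_t'$. Its coefficient has $L^1$ norm at most $\delta^2+C|x|N^{-1/2}\delta\le C\delta^2$, by the Cauchy--Schwarz inequality for $J_t(I_t-q)$.
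\item The last part is $\beta_t(V_t'-V_{t-1}')$, which is at most $CT^{-1}(\omega_t^{-5}+|x|\omega_t^{-4})$.
\end{itemize}
By \eqref{eq:V}, the first two terms on the right of \eqref{eq:corr} have $L^1$ norm at most $C\delta\omega_t^{-11/6}$. For the third term, $\beta_t$ is deterministic, so \eqref{eq:crude} applies and gives
\[
\frac1T\sum_{t>t_0}|\beta_t|\,|\E V_{t-1}'(W_{t-1})|
\le\frac CT\sum_{t>t_0}|\beta_t|\big(1+\sqrt\delta\,\omega_t^{-3}+\overline x^2\sqrt\delta\,\omega_t^{-5/2}\big)\le C\delta .
\]
Here we used H\"older's inequality in the form $\frac1T\sum_t|\beta_t|\omega_t^{-5/2}\le(\sqrt\delta)^{5/6}\delta^{1/6}=\delta^{7/12}$. Taking expectations in \eqref{eq:corr} and summing over $t$ yields $|\Sigma|\le C\delta$.

\emph{Case (c).} For $t$ in the block $(s,s+m]$, we have $\omega_s^2\le2\omega_t^2$ and $\|W_{t-1}-W_s\|_2\le C\sqrt{m/T}$. Hence
\[
\|V_t(W_{t-1})-V_s(W_s)\|_2\le C\sqrt{m/T}\,(\omega_t^{-3}+|x|\omega_t^{-2}).
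\]
Replacing $V_t(W_{t-1})$ by $V_s(W_s)$ therefore changes the $t$-th expectation in $\Sigma$ by at most $C\epsilon_t$. After this replacement, condition on $\F_s$ and use \eqref{eq:V}. The block contributes at most $C(m/T)\delta\omega_s^{-11/6}$, and these contributions sum to at most $C\delta$.

This proves \eqref{eq:goal}.

\paragraph{Step 5: Removing the smoothing.}
For all real $z$,
\[
|\one\{z\ge0\}-\Phi(z)|\le e^{-z^2/2}\le C\big(\Phi(z+1)-\Phi(z-1)\big).
\]
Take $z=(x'-W_T)/\delta$, and apply \eqref{eq:goal} at $x'$ and at $x'\pm\delta$. This gives $|\Prob(W_T\le x')-\Phi(x')|\le C\delta$ whenever $|x'-x|\le1/2$.

Since $|\sqrt{1+r}-1-r/2|\le r^2/2$ for $r\ge-1$, on the event $\{|R_T|\le\sqrt\delta\}$ we have
\[
\{W_T\le x-|x|\delta\}\subseteq\{Z_a\le x\}\subseteq\{W_T\le x+|x|\delta\}.
\]
Also $|x|\delta\le1/2$ and $|\Phi(x\pm|x|\delta)-\Phi(x)|\le C\delta$. With \eqref{eq:Rtail}, this proves $|\Prob(Z_a\le x)-\Phi(x)|\le C\delta$ for $|x|\le\sqrt{2\log(1/\delta)}$. Monotonicity extends the bound to all $x$.

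Finally,
\[
\frac{\widehat\sigma_a^2}{\sigma_a^2}-1=\frac1{n_a\sigma_a^2}\sum_tI_t\big((\ell_t-\mu_a)^2-\sigma_a^2\big)-\frac{Z_a^2}{n_a}.
\]
The sum is a martingale with variance at most $\sigma_a^2\E n_a\le C\sigma_a^2N$. Restricted to $\{n_a\ge N/2\}$, the right side therefore has $L^1$ norm at most $C\delta^2$. Markov's inequality and \eqref{eq:Rtail} give $\Prob(|\widehat\sigma_a/\sigma_a-1|>\delta)\le C\delta$. The bound for $\widehat Z_a$ follows by comparing with $Z_a$ at the points $x\pm|x|\delta$. \qed

\subsection{Proof of Lemma~\ref{lem:pot}}\label{app:pot}

By \eqref{eq:par}, $T\ge16$ and $\lambda\le4\eps$. Let $\gamma_i=\widehat\ell_{t,i}-\lambda/p_{t,i}$, so that $\eta\gamma_i\ge-1$. The three-point identity and the optimality of $p_{t+1}$ give
\[
D_{t+1}-D_t\le-\eta\langle\gamma,p_t-\ps\rangle+\big[\eta\langle\gamma,p_t-p_{t+1}\rangle-D(p_{t+1},p_t)\big].
\]
Bound $D$ from below by the entropic divergence, and maximize over each coordinate of $p_{t+1}$. The bracket is then at most
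\[
\sum_ip_{t,i}(e^{-\eta\gamma_i}-1+\eta\gamma_i)\le\eta^2\sum_ip_{t,i}\gamma_i^2\le\eta^2\big(1/p_{t,A_t}+16\big).
\]
By \eqref{eq:slack} and \eqref{eq:kkt}, $\E_{t-1}\langle\gamma,p_t-\ps\rangle\ge\lambda Q_t$. Hence
\[
D_{t+1}-D_t\le-\eta\lambda Q_t+(K+16)\eta^2+Y-\E_{t-1}Y,\qquad
Y=-\eta\langle\widehat\ell_t,p_t-\ps\rangle+\eta^2/p_{t,A_t}.
\]
Here $|Y|\le2\eta/\eps\le8\rho$ and $\E_{t-1}Y^2\le2\eta^2Q_t+8K\rho\eta^2$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain
\begin{equation}\label{eq:drift}
\E_{t-1}\exp\Big\{\frac\Lambda{16}\Big(D_{t+1}-D_t+\frac{\eta\lambda}2Q_t-\frac{10K}T\Big)\Big\}\le1 .
\end{equation}
This gives the supermartingale property.

Since $\theta'(z)\le z^{-2}$ on $(0,1]$,
\[
D_t\le\sum_i(p_{t,i}-\ps_i)\big(\theta(p_{t,i})-\theta(\ps_i)\big)\le Q_t .
\]
The $i$-th term of $D_1$ is at most $L-1$ if $\ps_i\le1/K$, and at most $K\ps_i$ otherwise. So $D_1\le KL$. By \eqref{eq:drift} and Jensen's inequality, the numbers $a_t=16\rho\log\E e^{\Lambda D_t/16}$ satisfy $a_{t+1}\le(1-\eta\lambda/2)a_t+10K/T$. This proves \eqref{eq:Dexp}.

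Jensen's inequality also gives $\E D_t\le a_t$ and $\frac{\eta\lambda}2\E Q_t\le\E D_t-\E D_{t+1}+10K/T$. Summing over $t$ proves the first bound in \eqref{eq:Qwin}. Finally, iterating \eqref{eq:drift} gives $\E\exp\{\frac\Lambda{16}(\Lambda\overline Q/2-KL-10K)\}\le1$, which implies the second. \qed

\subsection{Proof of Lemma~\ref{lem:loc}}\label{app:loc}

\paragraph{Step 1: The stopping time.}
Since $\eta\lambda t_1\ge\sqrt{L\Lambda}$ and $\Lambda/L$ is large, \eqref{eq:Dexp} gives $\E e^{\Lambda D_t/16}\le e^{2K}$ for $t\ge t_1$. In particular $\|\Lambda D_t\|_k\lesssim1$. Cover $[t_1,T+1]$ by at most $2\Lambda$ blocks of length $\lceil\rho T\rceil$. On each block, apply the maximal inequality to the supermartingale of Lemma~\ref{lem:pot}. This gives
\[
\Prob(\tau<\infty)\le2\Lambda\exp(4K-\sqrt\Lambda/16)\lesssim\rho^{20}.
\]

\paragraph{Step 2: The multiplier.}
Since $|g_{t,i}-\widehat\ell_{t,i}|\le C$, we have
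\[
g_{t,i}\ge-C,\qquad p_{t,i}|g_{t,i}|\le C,\qquad\E_{t-1}|g_{t,i}|\le C,\qquad\E_{t-1}g_{t,i}^2\le C/p_{t,i}.
\]
Use \eqref{eq:kkt} and $\theta'(z)\ge1/z$. If $\nu_t\ge0$, then $p_{t+1,i}\ge p_{t,i}(1-\eta|g_{t,i}|)\ge p_{t,i}-C\eta$ for all $i$. If $\nu_t<0$, then $p_{t+1,i}\le p_{t,i}+C\eta$ for all $i$. Total mass is conserved, so in either case no coordinate moves by more than $CK\eta$.

Now let $t_1\le t<\tau$. Pinsker's inequality gives $|p_{t,1}-\ps_1|\le\sqrt{D_t}\le\rho^{1/4}$. Hence both $p_{t,1}$ and $p_{t+1,1}$ exceed $1/(2K)>\eps$. It follows that $|d_t|\lesssim\sqrt{D_t}$ and $|d_{t+1}-d_t|\lesssim\eta$, and that the floor is inactive for arm $1$. This proves $d_t=\cO(\sqrt\rho)$ and the first three claims in \eqref{eq:nu}.

The increment $\vartheta_i=\theta(p_{t+1,i})-\theta(p_{t,i})$ satisfies $|\vartheta_i|\le\eta|\nu_t-g_{t,i}|\lesssim\rho$. Expanding the inverse of $\theta$ gives
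\[
|p_{t+1,i}-p_{t,i}-p_{t,i}^{2-\alpha}\vartheta_i|\le Cp_{t,i}\vartheta_i^2 .
\]
Moreover, $\vartheta_i=\eta(\nu_t-g_{t,i})$ unless $p_{t,i}\le2\eps$. Summing over $i$ and taking conditional expectations gives
\[
\Big|\sum_ip_{t,i}^{2-\alpha}\,\E_{t-1}[\nu_t-g_{t,i}]\Big|\lesssim\eps+\eta\lesssim\eps .
\]
We have $\sum_ip_{t,i}^{2-\alpha}\ge1/K$ and $p_{t,i}|\E_{t-1}g_{t,i}|\le p_{t,i}s_i+\lambda|y_{t,i}|\le C\eps(1+Q_t)$. The last claim in \eqref{eq:nu} follows.

\paragraph{Step 3: The dynamics of one arm.}
Fix an arm $i$ and $j\in\{0,1\}$. For $t_1\le t\le\tau$, define $\widetilde p_t$ and $x_t$ by
\[
\theta(\widetilde p_t)=\theta(p_{t,i})-jd_t,\qquad x_t=\log(\widetilde p_t/\ps_i).
\]
The derivative of $\log p$ with respect to $\theta(p)$ is $p^{1-\alpha}$, which is at most $2$ on $(0,2]$. So $\widetilde p_t$ is well defined whenever $|d_t|\le1/20$, and
\begin{equation}\label{eq:shift}
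|\log(\widetilde p_t/p_{t,i})|\le2p_{t,i}^{1-\alpha}|d_t|\le1/10 .
\end{equation}

Let $t_1\le t<\tau$. Let $x_t+\xi_t$ be the value that $x_{t+1}$ would take if the maximum with $\theta(\eps)$ were omitted from coordinate $i$ of \eqref{eq:kkt}. Then $x_t+\xi_t\le x_{t+1}$, with equality unless $p_{t+1,i}=\eps$. The corresponding increment of $\theta(\widetilde p_t)$ is $\eta(g_{t,1}-g_{t,i})$ if $j=1$, and $\eta(\nu_t-g_{t,i})$ if $j=0$. Put $\widetilde\kappa=\eta\lambda\widetilde p_t^{\,-\alpha}=\kappa_ie^{-\alpha x_t}$. A second-order expansion of $\log p$ as a function of $\theta(p)$ gives
\begin{equation}\label{eq:dyn}
|\xi_t|\lesssim\rho_i,\qquad
\E_{t-1}\xi_t^2\lesssim\widetilde\kappa\rho\,\widetilde p_t^{\,1-\alpha},\qquad
\E_{t-1}\xi_t=-\widetilde\kappa\big(e^{x_t}-1+s_i\widetilde p_t/\lambda+\epsilon_t\big),
\end{equation}
where
\[
|\epsilon_t|\lesssim
\begin{cases}
\widetilde p_t^{\,1-\alpha}(\rho+\sqrt{D_t}),&j=1,\\
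\widetilde p_t^{\,1-\alpha}\rho+\widetilde p_t\,\eps(1+Q_t)/\lambda,&j=0.
\end{cases}
\]
For $j=1$ we used $|1/\widetilde p_t-1/p_{t,i}|\le C\widetilde p_t^{\,-\alpha}|d_t|$ and $|\E_{t-1}g_{t,1}|\lesssim\lambda\sqrt{D_t}$. For $j=0$ we used \eqref{eq:nu}.

\paragraph{Step 4: Bounded moments.}
Take $j=1$ and $F(x)=(\cosh x-2)_+^k$ with $k\ge3$. If $p_{t+1,i}=\eps$, then $x_{t+1}\le1/10$. Since $F$ is nonincreasing on $(-\infty,1]$, we always have $F(x_{t+1})\le F(x_t+\xi_t)$. If $s_i>0$, then $x_t\ge-1/10$ and $F'(x_t)\ge0$, so the term containing $s_i$ can be dropped. By \eqref{eq:dyn}, for some $\epsilon\lesssim\rho^{1/4}$,
\[
\E_{t-1}F(x_{t+1})-F(x_t)\le-\widetilde\kappa\big[(e^{x_t}-1)F'(x_t)-\epsilon\cosh^kx_t\big].
\]
The product $(e^x-1)F'(x)$ is nonnegative. When $\cosh x\ge3$, we have $|F'(x)|\ge c\cosh^kx$, and both $|e^x-1|$ and $e^{-\alpha x}|e^x-1|$ are at least $1/2$. Therefore
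\begin{equation}\label{eq:pass1}
\E_{t-1}F(x_{t+1})\le(1-c\kappa_i)F(x_t)+C\kappa_i .
\end{equation}

We next bound the starting value on $\{t_1<\tau\}$. We have $\log(1/\ps_i)\le L(\ps_i)^{-\alpha}$. If $p_{t_1,i}<\ps_i$, the definition of $D$ gives $1\ge D_{t_1}\ge(\ps_i)^\alpha\big(\log(\ps_i/p_{t_1,i})-1\big)$. Hence $|x_{t_1}|\le3L(\ps_i)^{-\alpha}$. On the other hand,
\begin{equation}\label{eq:time}
\kappa_it_1\ge(\ps_i)^{-\alpha}\sqrt{L\Lambda},
\end{equation}
and $\Lambda/L$ is large. Iterating \eqref{eq:pass1} thus gives $\E[F(x_t)\one\{t<\tau\}]\le C$ for $t\ge2t_1$. The $i$-th term of $Q_t$ is at most $C\cosh x_t$. So $\Xi_t=1+Q_t+\Lambda D_t$ satisfies
\begin{equation}\label{eq:Xi}
\|\Xi_t\one\{t<\tau\}\|_k\lesssim1\qquad(t\ge2t_1).
\end{equation}

\paragraph{Step 5: Moments of the right size.}
Take $j=1$ if arm $i$ is heavy, and $j=0$ if it is light. Let $U(x)=\rho_i+2\cosh x-2$ and $F=U^k$. With this choice of $j$, the event $p_{t+1,i}=\eps$ forces $x_{t+1}\le0$, and $s_i>0$ forces $x_t\ge0$. So the floor and the term containing $s_i$ can again be dropped.

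We have $e^{|x_t|}\le C\Xi_t$. By \eqref{eq:small} and $\rho\eps\le\rho_i$, it follows for both values of $j$ that
\[
|\epsilon_t|\lesssim\sqrt{\rho_i}\,\Xi_t^C,\qquad\E_{t-1}\xi_t^2\lesssim\kappa_i\rho_i\Xi_t^C .
\]
From $\sinh^2x\le U\cosh x$ we get $|F'|\le CU^{k-1/2}\cosh x$, $|F''|\le CU^{k-1}\cosh x$ and $|U'/U|\le C\rho_i^{-1/2}$. By the last bound, $U$ changes by at most a constant factor between $x_t$ and $x_t+\xi_t$. The leading term of the drift satisfies
\[
e^{-\alpha x}(e^x-1)F'(x)=kU^{k-1}(U-\rho_i)\,e^{-\alpha x}(1+e^x)\ge U^{k-1}(U-\rho_i).
\]
Thus $\E_{t-1}F(x_{t+1})-(1-\kappa_i)F(x_t)\lesssim\kappa_iU(x_t)^{k-1/2}\sqrt{\rho_i}\,\Xi_t^C$. Young's inequality turns this into
\[
\E_{t-1}F(x_{t+1})-(1-\kappa_i/2)F(x_t)\lesssim\kappa_i\rho_i^k\,\Xi_t^{Ck}.
\]
Iterate from round $2t_1$, using \eqref{eq:Xi}. Since $\log(1/\rho_i)\le\log\Lambda+L(\ps_i)^{-\alpha}$, inequality \eqref{eq:time} gives $e^{-\kappa_it_1/2}\le\rho_i^k$. Hence $\E[F(x_t)\one\{t<\tau\}]\lesssim\rho_i^k$ for $t\ge3t_1$, and so $x_t=\cO(\sqrt{\rho_i})$.

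By \eqref{eq:shift}, $\log(1+y_{t,i})=x_t+\cO(\pi_i\sqrt\rho)=\cO(\sqrt{\rho_i})$. Together with $Q_t=\cO(1)$, this gives $y_{t,i}=\cO(\sqrt{\rho_i})$. \qed

\end{document}
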